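# Optimality of Maximum Likelihood Reconstruction for Sparse Sources in Idealized Emission Tomography

Claude

*Autonomous unpublished manuscript*

*Abstract*—Shepp and Vardi suggested, on the evidence of a simulation, that maximum likelihood suppresses noise in emission tomography (ET) better than linear algorithms do. We prove this for sparse sources, and show that under further conditions no method does better. We use their Poisson model in two or three dimensions, with ideal detectors, bounded projections, and a known rate of accidental coincidences. There are $B$ boxes, $T$ of them in a cross section, and the dose is $N$. Error is measured by the largest error in the activity of any region.

Let at most $K$ boxes emit, where $K\ge T\log B$. Every linear reconstruction needs a dose of order $B^2/T$ to make its worst-case error small. The EM algorithm, with no penalty and no knowledge of $K$, needs only $K^2/T$ times a logarithmic factor. These two statements hold with or without accidentals.

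Now let the accidental rate be positive and Lipschitz, and let $K,N$ be powers of $B$ with $T\ll K\ll B$ and $N\gg K^2/T$. Consider sources whose emitting boxes are mostly isolated and not crowded along lines, and whose projections are near a given smooth profile. We show that the worst-case error of maximum likelihood is
$$(1+o(1))\,K\sqrt{\frac{2\log(B/K)}{NTJ_*}},$$
with $J_*$ an explicit integral. This is the minimax error over all estimates, constant included.

## I. INTRODUCTION

In emission tomography (ET) the distribution of a radioactive tracer is to be recovered from the lines along which photon pairs are detected. Shepp and Vardi [1] proposed maximizing the Poisson likelihood by the EM algorithm. Their reconstruction was less noisy than convolution backprojection without being oversmoothed, and they pointed to its nonlinearity as a possible reason. We prove such an advantage for sources that occupy a small part of the field, and find the exact size of the error.

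Let $\nu=2$ or $3$. Divide the unit cube of $\mathbb R^\nu$ into $B=m^\nu$ equal boxes $b$ with centers $x_b$, and put $T=m^{\nu-1}$. The detectors are ideal, so a detector unit is a line $d$ meeting the cube. A line has a direction $\theta$ and an offset $s\in\theta^\perp$. An unmarked $\int$ is over these lines, with the uniform probability on $\theta$ and Lebesgue measure on $s$. An emission uniformly located in $b$ is detected on $d$ with density
$$p(b,d)=B\cdot\operatorname{length}(b\cap d)\le\sqrt\nu\,T. \tag{1.1}$$
For each $\theta$, this has integral 1 in $s$.

A source is a vector $\lambda(b)\ge0$, and $b$ is *active* if $\lambda(b)>0$. The counts $d_1,d_2,\dots$ form a Poisson process with intensity $Nq$, where
$$q=P\lambda+r,\qquad P\lambda(d)=\sum_b\lambda(b)p(b,d). \tag{1.2}$$
Here $r\ge0$ is the known rate of accidental coincidences [2]. The model of [1] has $r=0$. Write $Yg=N^{-1}\sum_i g(d_i)$. The normalized log likelihood and the EM iteration are
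$$l(\mu)=Y\log(P\mu+r)-\sum_b\mu(b), \tag{1.3}$$
$$\lambda^{k+1}(b)=\lambda^k(b)\,Y\!\left[\frac{p(b,\cdot)}{P\lambda^k+r}\right],\qquad\lambda^0(b)=\frac{Y1}{B}. \tag{1.4}$$
We write $\lambda^\infty$ for any maximizer of $l$ over $\mu\ge0$. The error of an estimate $\mu$ is
$$\|\mu-\lambda\|=\max_A\Big|\sum_{b\in A}\big(\mu(b)-\lambda(b)\big)\Big|, \tag{1.5}$$
the maximum being over all sets of boxes. It lies between $\frac12\|\mu-\lambda\|_1$ and $\|\mu-\lambda\|_1$.

Suppose that $q$ is bounded and that at most $K$ boxes are active, with $K\ge T\log B$. Put $L=\log(BN)$.

- In Section II we show that the error of (1.4), after enough iterations, tends to zero when $N\gg K^2L^3/T$. If $q$ is also bounded below, the error of $\lambda^\infty$ is $O(K\sqrt{L/NT})$.
- In Section III we show that, for $N\ge T$, every linear reconstruction has worst-case error at least a constant times $\min(1,B/\sqrt{NT})$.
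- In Section IV we assume a positive accidental rate and sources in general position, in a sense defined there. We show that $\lambda^\infty$ is then asymptotically minimax, with the exact constant.

Earlier theory for ET has mainly treated smooth sources. There linear methods attain the minimax rate [3], and regularized least squares and likelihood methods have the same rates [4]. The noise in (1.4) has been studied by linearization [5]. Recent work treats the sparsity of its limit [6], its limit law on a fixed grid [7], and the likelihood estimate of a fixed number of blurred point sources [8]. We know of no earlier proof that (1.4) gains an unbounded factor over all linear methods.

Procedures designed for sparsity are known to beat linear ones, both for "nearly black" objects [9] and in tomography [10]. The factor $\sqrt{2\log(B/K)}$ comes from [9]. In Gaussian models it can be attained without knowing $K$, by specially calibrated thresholds or penalties [11], [12]. Rates for sparse Poisson problems with restricted-isometry designs are given in [13].

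Closest to our work are [14]–[16], which show that a sign or simplex constraint can replace a penalty in least squares, up to constant factors. Section II adapts that idea to the Poisson likelihood and the geometry of lines. Section IV shows that in ET not even a constant factor is lost. The overlap of the lines matters here. If each box were observed separately against a background, maximum likelihood would only clip negative values, leaving noise in about half of the empty boxes.

We use the following conventions. The letters $c,C$ denote positive constants depending only on $\nu$ and on quantities declared fixed. The distance $|b-b'|$ between boxes is measured between centers, in box widths. A *tube* is the set of boxes whose centers lie within one box width of a line. It has at most $Cm$ boxes and contains every box that the line meets. There are at most $B^C$ tubes, and the vector $p(\cdot,d)$, rounded to multiples of $1/B$, takes at most $B^C$ values. Both counts follow because $n$ polynomials of bounded degree in a bounded number of variables have at most $n^C$ sign patterns [17].

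## II. ERROR OF THE MAXIMUM LIKELIHOOD ESTIMATE OF $\lambda$

Put
$$\varepsilon=\sqrt{TL/N},\qquad\mathcal R(\lambda)=\varepsilon+\sum_b\min\{\lambda(b),\varepsilon/T\}. \tag{2.1}$$
Apart from a factor $\sqrt L$, the number $\varepsilon/T$ is the noise level for one box when all the others are known. Thus $\mathcal R$ charges each box the smaller of its intensity and its noise level, and charges nothing for an empty box.

**Theorem 1.** *Fix $M$. Suppose that $q\le M$ and $\varepsilon L\le c$. With probability at least $1-C/(BN)$, for all $1\le k\le\infty$,*
$$\|\lambda^k-\lambda\|\le C\sqrt{L\,\mathcal R(\lambda)}\,\Big(1+\frac1{k\varepsilon}\Big). \tag{2.2}$$
*If also $q\ge1/M$, then with the same probability*
$$\|\lambda^k-\lambda\|\le C\Big(\mathcal R(\lambda)+\frac L{k\varepsilon}\Big). \tag{2.3}$$
*For each $k$ the same bounds hold for the expected error.*

We first record what is needed about the algorithm. By (1.4) and the Kuhn–Tucker conditions, $\sum_b\lambda^k(b)\le Y1$ for all $k\le\infty$. Also $\sum_b\lambda(b)=\int P\lambda\le C$, and $Y1\le C$ with probability at least $1-1/(BN)$. On that event, as shown in Appendix I,
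$$\Gamma:=l(\lambda^\infty)-l(\lambda^k)\le CL/k. \tag{2.4}$$

The geometry enters through the following lemma.

**Lemma 1.** *For any numbers $g(b)$ there is a function $w$ on the lines with $\int w\,p(b,\cdot)=g(b)$ for every $b$, and*
$$\int w^2\le\frac CT\sum_bg(b)^2,\qquad\sup|w|\le C\max_{\text{tubes}}\sum_{b\in\text{tube}}|g(b)|.$$

*Proof.* We use the convolution backprojection formula [18, Ch. II]. Let $\phi$ be smooth with compact support, and let $w$ be the suitably normalized ramp filter of its line integrals. Then the average of $w$ over the lines through $x$ is $\phi(x)$. Moreover, the integral of $w^2$ over all lines is a constant times $\int_{\mathbb R^\nu}|\xi||\hat\phi|^2$, and so is at most $C\|\phi\|_2\|\nabla\phi\|_2$.

Take $\phi(x)=\sum_bg(b)\phi_0(m(x-x_b))$, where $\phi_0$ is smooth, radial, of integral 1, and supported in $|x|<1/2$. The mean of $\phi$ over $b$ is $g(b)$, and $\|\phi\|_2\|\nabla\phi\|_2\le CT^{-1}\sum g(b)^2$. This gives the first two assertions.

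A box at a distance of $z$ box widths from $d$ contributes at most $C|g(b)|(1+z)^{-\nu}$ to $|w(d)|$. This is summable over a $(\nu-1)$-dimensional lattice of tubes parallel to $d$, which gives the third. ∎

Assume for the moment that $q$ has some positive lower bound. For a vector $\delta$ write
$$Qg=\int gq,\qquad a_b=\frac{p(b,\cdot)}q,\qquad u_\delta=\frac{P\delta}q,\qquad Z(b)=(Y-Q)a_b.$$
With $h(u)=u-\log(1+u)$, (1.3) gives
$$l(\lambda)-l(\lambda+\delta)=Yh(u_\delta)-\langle Z,\delta\rangle. \tag{2.5}$$
The next lemma, proved in Appendix I, allows us to pass from $Y$ to $Q$ even when there are fewer counts than boxes.

**Lemma 2.** *Put $z_b=(L\,Qa_b^2/N)^{1/2}+L\sup a_b/N$ and $\|\delta\|_z=\sum_bz_b|\delta(b)|$. Let $\chi$ be Lipschitz with $\chi(0)=0$. With probability at least $1-C/(BN)$, for all $\delta$ with $\|\delta\|_z\le N$,*
$$|(Y-Q)\chi(u_\delta)|\le C\operatorname{Lip}(\chi)\,(\|\delta\|_z+1/N).$$

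From now on let $\delta=\lambda^k-\lambda$ and $u=u_\delta$, and put
$$\psi(u)=\min(u^2,|u|),\qquad W=Q\psi(u).$$
Since $h\ge\psi/4$, (2.5) gives $Y\psi(u)\le4(\langle Z,\delta\rangle+\Gamma)$. Applying Lemma 2 to $\psi$ and to the identity, we get
$$W\le C(\|\delta\|_z+\Gamma+1/N). \tag{2.6}$$
This step uses only that $l(\lambda)-l(\lambda^k)\le\Gamma$.

We next bound $\delta$ in terms of $W$. Let $0<\kappa\le1$. Since $|u|\le\kappa+\psi(u)/\kappa$,
$$\Big|\sum_b\delta(b)\Big|\le Q|u|\le C(\kappa+W/\kappa). \tag{2.7}$$
Let $A$ be any set with at most $C/\kappa$ boxes in each tube. Apply Lemma 1 to $g=1_A\operatorname{sign}\delta$. Then $\sum_A|\delta|=Q[wu]$ and $|w|\le C/\kappa$, so that $|wu|\le\kappa w^2+C\psi(u)/\kappa$. Hence
$$\sum_{b\in A}|\delta(b)|\le C\big(\kappa|A|/T+W/\kappa\big). \tag{2.8}$$

Each tube holds activity at most $C/T$, as we see by integrating $P\lambda\le M$ over the nearby parallel lines. So (2.8) applies to $A=\{b:\lambda(b)>\kappa/T\}$. Outside $A$ the negative part $\delta_-$ is at most $\lambda$. Since $\|\delta\|_1=2\sum\delta_-+\sum\delta$, we obtain, for $c\varepsilon\le\kappa\le1$,
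$$\|\delta\|_1\le C\Big(\frac\kappa\varepsilon\,\mathcal R(\lambda)+\frac W\kappa\Big). \tag{2.9}$$
The constants in (2.6)–(2.9) do not depend on the lower bound for $q$.

*Proof of (2.3).* If $q\ge1/M$, then $z_b\le C\varepsilon$. Substitute (2.6) into (2.9), and take $\kappa$ to be a large constant times $\varepsilon$. The term in $\|\delta\|_1$ on the right is then absorbed on the left. Since $1/N\le\varepsilon^2$, (2.3) follows from (2.4).

*Proof of (2.2).* For the purpose of the proof only, add independent artificial counts of intensity $N\varepsilon$, with normalized sum $Y'$, and replace $r$ by $r+\varepsilon$. The new log likelihood $l'$ satisfies
$$l'(\lambda)-l'(\lambda^k)\le\Gamma+Y\log(1+\varepsilon/q)+(Y'1)\log(1+M/\varepsilon),$$
where $\lambda^k$ is still computed from the real data. We have $E\exp\{NY\log(1+\varepsilon/q)\}\le e^{CN\varepsilon}$, and $NY'1$ is Poisson with mean at most $CN\varepsilon$. So the right side is at most $\Gamma+C\varepsilon L$ with the required probability.

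We now use (2.6) and (2.9) in the new model, whose rate is $q'=q+\varepsilon$. By (1.1),
$$z_b\le C\varepsilon\Big\{1+\Big(\int p(b,\cdot)/q'\Big)^{1/2}\Big\}.$$
Also
$$\int\frac{P(\lambda+\lambda^k)}{q'}\le\int(2+|u|)\le C+\frac W\varepsilon.$$
The Cauchy–Schwarz inequality gives $\|\delta\|_z\le C\varepsilon(1+\sqrt{W/\varepsilon})$. Then (2.6) yields $W\le C(\varepsilon L+\Gamma)$. Taking $\kappa=\varepsilon\sqrt{L/\mathcal R(\lambda)}\le\sqrt{\varepsilon L}$ in (2.9) proves (2.2).

Finally, the error is always at most $Y1+C$. The exceptional event therefore contributes at most $C(BN)^{-1/2}\le C\varepsilon$ to its expectation. ∎

## III. ERROR OF LINEAR RECONSTRUCTIONS

A reconstruction is *linear* if $\mu(b)=\mu_0(b)+Yw_b$, where the numbers $\mu_0(b)$ and the functions $w_b$ do not depend on the counts. This includes convolution backprojection with any filter and any subsequent linear smoothing. Let $\mathcal S(K)$ be the set of sources with at most $K$ active boxes and $q\le M$.

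**Theorem 2.** *Fix $M$. Let $0\le r\le M/2$, $T\log B\le K\le B$ and $N\ge T$, and let $m$ be large. Every linear reconstruction satisfies*
$$\sup_{\lambda\in\mathcal S(K)}E\|\mu-\lambda\|\ge c\min\Big(1,\frac B{\sqrt{NT}}\Big). \tag{3.1}$$

*Proof.* Let $\omega_b$ be independent indicators with mean $\pi_0=K/(2B)$, and put $\lambda(b)=c_1\omega_b/K$. With probability tending to one, fewer than $K$ boxes are active and, by Chernoff's bound, each tube has at most $CK/T$ of them. Let $G_b$ be the event, depending only on the other indicators, that both values of $\omega_b$ give a source in $\mathcal S(K)$. For a small constant $c_1$ we have $\Pr(G_b)\ge0.9$.

Fix a box $b$ in the central cube $[1/4,3/4]^\nu$. Put $w=w_b$ and $\vartheta=\int w\,p(b,\cdot)$; we may assume that the risk is finite, so that this integral exists. Given the other indicators, let $\mathcal E_0$ and $\mathcal E_1$ be the values of $E|\mu(b)-\lambda(b)|$ for $\omega_b=0$ and $\omega_b=1$. The two biases differ by $c_1(\vartheta-1)/K$, so
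$$\mathcal E_0+\mathcal E_1\ge c_1|1-\vartheta|/K. \tag{3.2}$$

Now take $\omega_b=0$. Symmetrization and Khintchine's inequality give
$$\mathcal E_0\ge\tfrac12E|(Y-Q)w|\ge\frac cN\,E\Big(\sum_iw(d_i)^2\Big)^{1/2}.$$
Let $a=p(b,\cdot)/q$ where $q\ge c_1/10$, and $a=0$ elsewhere. Then $\sup a^2\le CNT$ and $E\sum_ia(d_i)^2\le CNT$. Let $V$ be the event $\sum_ia(d_i)^2\le C_1NT$. For $C_1$ large, $V$ has probability at least $1/2$ even after any one count is added.

The Mecke formula [19] states that the mean of $\sum_iF(d_i,\text{counts})$ is $N\int q(d)\,EF(d,\text{counts with }d\text{ added})$. Together with the Cauchy–Schwarz inequality, it gives
$$\frac N2\,Q[|w|a]\le E\Big[1_V\sum_i|w(d_i)|a(d_i)\Big]\le\sqrt{C_1NT}\;E\Big(\sum_iw(d_i)^2\Big)^{1/2}.$$
Therefore
$$\mathcal E_0\ge\frac c{\sqrt{NT}}\int|w|\,p(b,\cdot)\,1\{q\ge c_1/10\}. \tag{3.3}$$

For a fixed line $d$ through $b$, the variable $P\lambda(d)$ has mean at least $c_1/5$ and variance at most $CT/K$. So $q(d)\ge c_1/10$ with probability at least $0.9$. Averaging (3.3) over $G_b$ gives $E[1_{G_b}\mathcal E_0]\ge c|\vartheta|/\sqrt{NT}$. Combining this with (3.2),
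$$E\big[1_{G_b}\{(1-\pi_0)\mathcal E_0+\pi_0\mathcal E_1\}\big]\ge c\Big(\frac{|\vartheta|}{\sqrt{NT}}+\frac{|1-\vartheta|}B\Big)\ge c\min\Big(\frac1{\sqrt{NT}},\frac1B\Big).$$
There are at least $cB$ central boxes, and the sum of the left side over them is at most $\sup_{\mathcal S(K)}E\|\mu-\lambda\|_1$. ∎

On $\mathcal S(K)$ we have $\mathcal R(\lambda)\le2K\varepsilon/T$. Suppose that
$$K^2L^3/T\ll N\le B^2/T. \tag{3.4}$$
Then, even with $r=0$, every iterate with $k\ge1/\varepsilon$ has worst-case error tending to zero, while no linear reconstruction does. In the plane with $K=B^{2/3}$, the two ends of (3.4) are about $B^{5/6}$ and $B^{3/2}$. If $r\ge1/M$ and $N\ge B^2/T$, the worst-case error of any linear method exceeds that of $\lambda^\infty$ by a factor of at least $cB/(K\sqrt L)$.

## IV. THE EXACT ERROR

Fix a smooth function $f\ge0$ supported inside the cube. Fix an accidental rate $r$ that is Lipschitz in $(\theta,s)$ and has a positive lower bound. Let $q_0(d)$ be $r(d)$ plus the integral of $f$ along $d$. Take $K=\lfloor m^{\alpha_1}\rfloor$ and $N=m^{\alpha_2}$, with fixed exponents satisfying
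$$\nu-1<\alpha_1<\nu,\qquad\alpha_2>2\alpha_1-\nu+1.$$
An active box is *isolated* if no other active box lies within distance $\log m$. Let $\mathcal C$ be the set of sources such that:

1. at most $K$ boxes are active, and at most $K/\log m$ of these are not isolated;
2. no tube has more than $(K/T)\log m$ active boxes;
3. $|q-q_0|\le1/\log m$ on every line.

The positions and intensities are otherwise arbitrary. Appendix II shows how to obtain such sources by random placement.

Write $q_0(x,v)$ for the value of $q_0$ on the line through $x$ with direction $v$, and let $c_\nu=2/\operatorname{area}(S^{\nu-1})$. Put
$$J(x)=c_\nu\int_{[0,1]^\nu}\int_{[0,1]^\nu}\frac{|y-y'|^{1-\nu}}{q_0(x,y-y')}\,dy\,dy'. \tag{4.1}$$
Let $J_*$ be the minimum of $J$ over the cube, and put
$$\tau=\sqrt{2\log(B/K)},\qquad R_*=\frac{K\tau}{\sqrt{NTJ_*}}.$$

**Theorem 3.** *Under these assumptions, let $k=\infty$, or let $kK/N\to\infty$. As $m\to\infty$,*
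$$\sup_{\lambda\in\mathcal C}E\|\lambda^k-\lambda\|=(1+o(1))R_*,\qquad\inf_\mu\sup_{\lambda\in\mathcal C}E\|\mu-\lambda\|=(1+o(1))R_*. \tag{4.2}$$
*The infimum is over all estimates, including those that know $K$ and $f$.*

Informally, the data fix the total activity of each large region quite accurately. Any activity placed in empty boxes to fit the noise must therefore be taken from the active boxes. The two amounts balance when roughly $K$ empty boxes are filled. This happens at a threshold of $\tau$ standard deviations, which is also the minimax threshold.

We prove the upper bound for $\lambda^k$ here, and the lower bound for all estimates in Appendix II. Together they give (4.2).

Take any sequence of sources in $\mathcal C$. Let $S$ be the set of active boxes and $S_0$ the set of isolated ones. Put $R=K\varepsilon/T$. Then $R$ has the order of $R_*$, $R\le m^{-c}$, and $\varepsilon=o(R)$. By Section II, with probability at least $1-C/(BN)$,
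$$\|\delta\|_1\le CR,\qquad W+Y\psi(u)\le C\varepsilon R,\qquad\max_b|Z(b)|\le C\varepsilon,\qquad\Gamma=o(\varepsilon R). \tag{4.3}$$
It therefore suffices to prove the upper bound in probability, and $o(\cdot)$ below is meant in that sense. By (2.7), $Q|u|\le C\sqrt{\varepsilon R}=o(R)$. Hence $\sum\delta=o(R)$, and we need only show that $\sum\delta_-\le(1+o(1))R_*$.

*Step 1: The noise term.* Call a set $A$, possibly random, *thin* if it has $o(K)$ boxes in all and $O((K/T)\log^2m)$ in each tube. In (2.8) we may then take $\kappa$ to be an arbitrarily large constant times $\varepsilon$. This gives
$$\sum_{b\in A}|\delta(b)|=o(R)\quad\text{for thin }A. \tag{4.4}$$

Fix $\eta>0$. Choose a smooth compactly supported $\phi$ with $(1+\eta)\sqrt J\le\phi\le(1+2\eta)\sqrt J$ on the cube. Let $t(b)$ be $\tau\sqrt{T/N}$ times the mean of $\phi$ over $b$, so that $t(b)$ has the order of $\varepsilon$. The filtered projection of $\phi$ is bounded, so
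$$|\langle t,\delta\rangle|\le C\varepsilon\,Q|u|=o(\varepsilon R).$$

The set $H=\{b:Z(b)>t(b)\}$ is thin, as shown in Appendix I. The set $S\setminus S_0$ is thin by conditions 1 and 2. The set of $b\in S$ with $|Z(b)|>\varepsilon L^{-1/4}$ is thin by Chebyshev's inequality, and so $\sum_SZ\delta=o(\varepsilon R)$. Now write
$$\langle Z,\delta\rangle=\sum_{b\notin S}(Z-t)\delta+\sum_SZ\delta-\sum_St\delta+\langle t,\delta\rangle,$$
and recall that $\delta\ge0$ off $S$. With $S_1=\{b\in S_0:\delta(b)<0\}$, we get
$$\langle Z,\delta\rangle\le\sum_{b\in S_1}t(b)|\delta(b)|+o(\varepsilon R). \tag{4.5}$$

*Step 2: The information matrix.* Let $I(b,b')=\int p(b,\cdot)p(b',\cdot)/q_0$. In polar coordinates, this is the mean of $c_\nu|y-y'|^{1-\nu}/q_0(y,y-y')$ over $y\in b$ and $y'\in b'$. Consequently
$$cT\le(1+|b-b'|)^{\nu-1}I(b,b')\le CT,\qquad I(b,b)=T(J(x_b)+o(1)). \tag{4.6}$$
Since $q_0$ is Lipschitz,
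$$|I(b,b')-I(j,b')|\le CT\,\frac{|b-j|}{|b-b'|^\nu}\quad\text{if }0<|b-j|\le\tfrac12|b-b'|. \tag{4.7}$$
Lemma 1 gives $\sum g^2=\int w\,Pg$, and so, by the Cauchy–Schwarz inequality,
$$\langle Ig,g\rangle\ge cT\sum_bg(b)^2. \tag{4.8}$$

Call $D=\sum_{b\in S_0}D_b$ a *local perturbation* if each $D_b$ has sum zero, satisfies $\|D_b\|_1\le C\varepsilon/T$, and is supported within a fixed distance of $b$. It may depend on the data.

By (4.7), $|ID_b(b')|=O(\varepsilon|b-b'|^{-\nu})$ far from $b$. The sum of this over the $b\in S_0$ with $|b-b'|\ge\frac12\log m$ is $O(\varepsilon(\log m)^{1-\nu})$. Hence, uniformly in $b'$,
$$ID(b')=\begin{cases}ID_b(b')+o(\varepsilon)&\text{if }b\in S_0\text{ and }|b-b'|<\frac12\log m,\\ o(\varepsilon)&\text{if there is no such }b.\end{cases} \tag{4.9}$$
It follows that
$$\langle ID,D\rangle=\sum_b\langle ID_b,D_b\rangle+o(\varepsilon R)=O(\varepsilon R).$$
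By condition 2, $\sup|PD|=O(R\log m)\le m^{-c}$.

Let
$$\Psi(u)=\max_{|w|\le1/\log m}(2wu-w^2).$$
The following two consequences of maximizing the likelihood are proved in Appendix I.

**Lemma 3.** *We have*
$$Q\Psi(u)\le\langle Z,\delta\rangle+o(\varepsilon R). \tag{4.10}$$
*For every local perturbation $D$ with $\lambda^k+D\ge0$,*
$$\langle ID,\delta\rangle+\tfrac12\langle ID,D\rangle\ge-o(\varepsilon R). \tag{4.11}$$

*Step 3: Activity does not leak into neighboring boxes.* For $b\in S_0$ and a fixed $\rho$, put
$$\mathcal N(b)=\{j:0<|j-b|\le\rho\},\qquad y_b=\sum_{j\in\mathcal N(b)}\delta(j).$$
The boxes of $\mathcal N(b)$ are empty, so $\delta\ge0$ on them. We claim that for every sufficiently large fixed $\rho$,
$$\sum_{b\in S_0}y_b=o(R). \tag{4.12}$$

For $j\in\mathcal N(b)$ put
$$\sigma_j=\frac{I(b,j)}{I(b,b)},\qquad I_b(j,b')=I(j,b')-\sigma_jI(b,b').$$
Write $e_b$ for the unit vector at $b$. Applying (4.8) to $e_b-e_j$ and using (4.6) shows that $0\le\sigma_j\le1-c$. The kernel $I_b$ has three properties.

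- It vanishes at $b'=b$.
- On $\mathcal N(b)\times\mathcal N(b)$ it is a Schur complement of $I$. By (4.8) its least eigenvalue is at least $cT$.
- It is nonnegative for $|b'-b|>\rho$.

To check the last property, note that $|j-b'|\le2|b-b'|$, so $I(j,b')\ge cI(b,b')$ by (4.6). If $|j-b|$ exceeds a suitable constant $\rho_1$, this suffices, because $\sigma_j\le C/\rho_1$. Otherwise (4.7) gives $I(j,b')\ge(1-C\rho_1/\rho)I(b,b')$, which suffices for large $\rho$.

Fix another integer $\rho'$. Let $\beta_b$ be the uniform probability on a cube of side $\rho'$ boxes that contains $b$ and lies in the field. By (4.6), $0\le I\beta_b\le CT/\rho'$. For a small constant $\alpha$, put
$$D_b=\alpha_b\sum_{j\in\mathcal N(b)}\delta(j)\{-e_j+\sigma_je_b+(1-\sigma_j)\beta_b\},\qquad\alpha_b=\alpha\min\Big(1,\frac\varepsilon{Ty_b}\Big).$$
This defines a local perturbation with $\lambda^k+D\ge0$, and
$$ID_b(b')=-\alpha_b\sum_j\delta(j)I_b(j,b')+O(\varepsilon/\rho').$$
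Every box other than $b$ within distance $\frac12\log m$ has $\delta\ge0$. Thus (4.9), (4.11) and the three properties give
$$0\le-c_\rho\sum_b\alpha_bTy_b^2+C\sum_b\alpha_b^2Ty_b^2+C\varepsilon R/\rho'+o(\varepsilon R),$$
where $c_\rho$ and $C$ do not depend on $\rho'$. Choose $\alpha$ so that the second term is at most half the size of the first. Since $\rho'$ is arbitrary,
$$\sum_b\min(Ty_b^2,\varepsilon y_b)=o(\varepsilon R).$$
For any fixed $0<\zeta<1$, the terms with $y_b\le\zeta\varepsilon/T$ contribute at most $\zeta R$ to (4.12), and the others contribute $o(R)/\zeta$. This proves (4.12).

*Step 4: The activity lost from the true boxes.* Now take $\rho'=\rho$, and use the local perturbation
$$D=-\sum_{b\in S_1}\frac{t(b)}{I(b,b)}(e_b-\beta_b).$$
The function $w=PD/q_0$ satisfies $|w|\le1/\log m$ for large $m$. So the definition of $\Psi$ and condition 3 give
$$Q\Psi(u)\ge2\langle ID,\delta\rangle-(1+o(1))\langle ID,D\rangle. \tag{4.13}$$

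By (4.6) and (4.9), up to an error $O(\varepsilon/\rho)+o(\varepsilon)$, the vector $ID$ equals $-t$ on $S_1$ and vanishes outside $S_1$ and the sets $\mathcal N(b)$. On those sets it is $O(\varepsilon)$, and (4.12) applies. Therefore
$$\langle ID,\delta\rangle\ge\sum_{S_1}t|\delta|-C\varepsilon R/\rho-o(\varepsilon R),$$
$$\langle ID,D\rangle\le\sum_{b\in S_1}\frac{t(b)^2}{I(b,b)}+C\varepsilon R/\rho+o(\varepsilon R).$$
Each term of the last sum is at most $(1+2\eta+o(1))^2\tau^2/N$. Combining these bounds with (4.5), (4.10) and (4.13), we find
$$\sum_{S_1}t|\delta|\le(1+2\eta)^2K\tau^2/N+C\varepsilon R/\rho+o(\varepsilon R).$$
We have $t(b)\ge\tau\sqrt{TJ_*/N}$, and $\delta_-$ vanishes outside $S_1$ and the thin set $S\setminus S_0$. Hence
$$\sum_b\delta_-(b)\le(1+2\eta)^2R_*+CR/\rho+o(R).$$
Letting $\rho\to\infty$ and $\eta\to0$ proves the upper bound in Theorem 3. ∎

*Remark:* All three theorems assume ideal detectors and take the box model to be exact. For $r=0$ we have proved the separation (3.4), but not the exact constant. We claim no advantage for smooth sources that fill the field.

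## APPENDIX I

We prove here the four auxiliary statements used above.

*Proof of (2.4).* The argument is that of Csiszár and Tusnády [20]; see also [21]. Put $q^k=P\lambda^k+r$. The Kuhn–Tucker conditions give $Y[p(b,\cdot)/q^\infty]=1$ whenever $\lambda^\infty(b)>0$. By Jensen's inequality and $\log x\le x-1$,
$$\sum_b\lambda^\infty\log\frac{\lambda^{k+1}}{\lambda^k}\ge Y\Big[\Big(1-\frac r{q^\infty}\Big)\log\frac{q^\infty}{q^k}\Big]\ge Y\log\frac{q^\infty}{q^k}-Y\Big[\frac r{q^k}-\frac r{q^\infty}\Big].$$
The last term, with its sign, equals $\sum\lambda^{k+1}-\sum\lambda^\infty$.

Hence the nonnegative quantity $\sum_b\{\lambda^\infty\log(\lambda^\infty/\lambda^k)-\lambda^\infty+\lambda^k\}$ decreases at step $k$ by at least $l(\lambda^\infty)-l(\lambda^k)$. Its initial value is at most $(Y1)(1+\log B)$. Since an EM step never decreases $l$, (2.4) follows. ∎

*Proof of Lemma 2.* Let $\tilde Y$ be an independent copy of $Y$. Then $Y-\tilde Y$ is a sum over a Poisson process of intensity $2Nq$ with independent random signs.

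The contraction principle [22, Th. 4.12] concerns the supremum of the absolute value of such a signed sum. Applying $\chi$ to each summand increases any moment norm of this supremum by a factor of at most $2\operatorname{Lip}(\chi)$. With symmetrization, and with moment norms of order $L$, it gives
$$\Big\|\sup_{\|\delta\|_z\le\varrho}|(Y-Q)\chi(u_\delta)|\Big\|_L\le2\operatorname{Lip}(\chi)\,\varrho\,\Big\|\max_b\frac{|(Y-\tilde Y)a_b|}{z_b}\Big\|_L.$$
Bernstein's inequality gives $\|(Y-\tilde Y)a_b\|_L\le Cz_b$. Since $B\le e^L$, the last norm in the display is at most $C$.

By Markov's inequality, the supremum exceeds $C\operatorname{Lip}(\chi)\varrho$ with probability at most $e^{-3L}$. Take a union over the $O(L)$ dyadic radii $\varrho$ between $1/N$ and $2N$. ∎

*Proof that $H$ is thin.* Let $\zeta_b$ be $Z(b)$ divided by its standard deviation, which is $(1+o(1))\sqrt{TJ(x_b)/N}$. For large $m$, $b\in H$ implies $\zeta_b>\gamma\tau$, where $\gamma=1+\eta/2$. By (4.6), the correlation of $\zeta_b$ and $\zeta_{b'}$ is at most $C/|b-b'|$.

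Let $F$ consist of $n\le\lceil K/T\rceil$ boxes of one tube, at successive distances of at least $\log^2m$ along it. Then $\sum_F\zeta_b$ has variance $(1+o(1))n$. One count changes $\gamma\tau\sum_F\zeta_b$ by at most $Cn\varepsilon=o(1)$. The formula $\log Ee^{N(Y-Q)g}=NQ(e^g-1-g)$ and Markov's inequality now give
$$\Pr(F\subset H)\le e^{-(1-o(1))n\gamma^2\tau^2/2}\le(K/B)^{\gamma n}.$$

With $n=1$, this shows that $E|H|=o(K)$.

Now take $n=\lceil K/T\rceil$. A tube holding more than $Cn\log^2m$ boxes of $H$ contains such a set $F\subset H$. Each tube has at most $(Cm/n)^n\le(CB/K)^n$ subsets of size $n$. So the probability that any tube does this is at most $B^C\{C(K/B)^{\gamma-1}\}^n$, which tends to zero. ∎

*Proof of Lemma 3.* The Lipschitz constant of $\Psi$ is $2/\log m$. By Lemma 2,
$$(Y-Q)\Psi(u_{\delta'})=o(\varepsilon R)\quad\text{uniformly for }\|\delta'\|_1\le CR. \tag{A1}$$

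For $0<\kappa<1$ the vector $\lambda+(1-\kappa)\delta$ is nonnegative. Comparing its likelihood with that of $\lambda^k$ by (2.5), we get
$$Y[h(u)-h((1-\kappa)u)]\le\kappa\langle Z,\delta\rangle+\Gamma.$$
By convexity the bracket is at least $\kappa(1-\kappa)u^2/(1+|u|)$. Also $u^2/(1+|u|)\ge(1-o(1))\Psi(u)$ uniformly in $u$. Divide by $\kappa$, let $\kappa\to0$ slowly enough that $\Gamma/\kappa=o(\varepsilon R)$, and use (A1). This proves (4.10).

For (4.11), put $v=PD/q$. Then $\sup|v|\le m^{-c}$ and $Qv^2=(1+o(1))\langle ID,D\rangle=O(\varepsilon R)$. Comparing $\lambda^k+D$ with $\lambda^k$ gives
$$Y[h(u+v)-h(u)]\ge\langle Z,D\rangle-\Gamma. \tag{A2}$$
The vector $D$ has entries $O(\varepsilon/T)$ and is supported on a nonrandom set of $O(K)$ boxes. Since $E|Z(b)|\le C\varepsilon/\sqrt L$, the right side of (A2) is $o(\varepsilon R)$.

Because $r$ is bounded below, both $u$ and $u+v$ are at least $-1+c$. On that range $|h'-\Psi'/2|\le C\psi\log m$. By (4.3) and Lemma 2, both $Y\psi(u)$ and $Y\psi(u+v)$ are $O(\varepsilon R)$. So replacing $h$ by $\Psi/2$ in (A2) costs $O(m^{-c}\varepsilon R\log m)$. By (A1), we may then replace $Y$ by $Q$.

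Put $\bar u=\Psi'(u)/2$. Since $\Psi(u+v)-\Psi(u)\le2\bar uv+v^2$, we obtain
$$Q[\bar uv]+\tfrac12Qv^2\ge-o(\varepsilon R).$$
We have $\bar u^2\le\psi(u)$, so by condition 3 and the Cauchy–Schwarz inequality we may replace $v$ by $PD/q_0$ in the first term. We also have $|u-\bar u|\le\psi(u)\log m$, so we may then replace $\bar u$ by $u$. Each replacement costs $o(\varepsilon R)$. Finally $Q[uPD/q_0]=\langle ID,\delta\rangle$, which proves (4.11). ∎

## APPENDIX II

We prove the lower bound in Theorem 3. As in [9], we scatter sources just too faint to be detected.

First we need a fixed source that produces the profile $q_0$. Select each box independently with probability $\pi_1=K/(8B\log m)$, and give a selected box the intensity $\pi_1^{-1}\int_bf\,dx$. The projection along any line is then a sum of independent terms, each at most $CT(\log m)/K$. Its mean is $q_0-r+O(1/m)$.

Apply Bernstein's inequality, with a union over the $B^C$ tubes and rounded vectors $p(\cdot,d)$. We obtain a realization $\lambda^\circ$ that has at most $K/(4\log m)$ active boxes, has at most $CK/T$ of them in each tube, and satisfies $|P\lambda^\circ+r-q_0|\le m^{-c}$.

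Fix a small $\eta>0$, and a subcube on which $J\le(1+\eta)J_*$. Let $U$ be the set of its boxes that are not active in $\lambda^\circ$. For $b\in U$ let $\omega_b$ be independent indicators with mean $\pi_2=(1-\eta)K/|U|$. Put
$$\lambda=\lambda^\circ+\Lambda\omega,\qquad\Lambda=\frac{(1-\eta)\tau}{\sqrt{(1+\eta)NTJ_*}}.$$

With probability tending to one, the added boxes number $(1-\eta+o(1))K$, with $O(K/T)$ in each tube. They then change $q$ by $O(R)$. The expected number of them that are not isolated is $O(K^2B^{-1}\log^\nu m)=o(K/\log m)$. So the event $G_b$, that both values of $\omega_b$ give a source in $\mathcal C$, has probability $1-o(1)$ uniformly in $b$.

Condition on the indicators other than $\omega_b$, within $G_b$. Let $E_0$ and $E_1$ denote expectation for $\omega_b=0$ and $\omega_b=1$, and let $\mathcal L$ be the likelihood ratio of the second case to the first. With $q$ the rate for $\omega_b=0$, the inequality $(1+x)\log(1+x)-x\le x^2/2$ gives
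$$E_1\log\mathcal L\le\frac{N\Lambda^2}2\int\frac{p(b,\cdot)^2}q\le(1+o(1))(1-\eta)^2\log(B/K).$$
The variance of $\log\mathcal L$ under $E_1$ is $O(\log B)$. Put $\Theta=(B/K)^{1-\eta}$. By Chebyshev's inequality, the event $\mathcal L>\Theta$ has probability $o(1)$ under $E_1$. Thus for any estimate $\mu$,
$$E_1\min(\mu(b)_+,\Lambda)\le o(\Lambda)+\Theta\,E_0\,\mu(b)_+. \tag{A3}$$

Let $\mathcal E=\sup_{\mathcal C}E\|\mu-\lambda\|$. The error (1.5) is at least the total activity placed in empty boxes, so
$$(1-\pi_2)\sum_{b\in U}E\big[1_{G_b}E_0\,\mu(b)_+\big]\le\mathcal E.$$
It is also at least the total activity missed. By (A3),
$$\mathcal E\ge\pi_2\sum_{b\in U}E\big[1_{G_b}\{\Lambda-E_1\min(\mu(b)_+,\Lambda)\}\big]\ge(1-o(1))(1-\eta)K\Lambda-\frac{\pi_2\Theta}{1-\pi_2}\,\mathcal E.$$
Since $\pi_2\Theta\to0$ and $\eta$ is arbitrary, $\mathcal E\ge(1-o(1))R_*$. ∎
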